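# Dynamic Shrinkage of the High-Dimensional Minimum-Variance Portfolio with Arbitrary Overlaps and Frequent Rebalancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trading strategy which, at every rebalancing date, shrinks a new estimate of the global minimum variance (GMV) portfolio towards the portfolio already held. Bodnar, Parolya and Thorsén analysed it for a fixed number of disjoint or nested samples, each larger than the portfolio dimension, under $4+\varepsilon$ moments. We allow any number of estimation windows with arbitrary overlaps. With a ridge penalty, the windows may be shorter than the dimension. We determine the out-of-sample variance uniformly over all shrinkage intensities in $[0,1]$, and construct a data-driven strategy that is asymptotically as good, at every date, as the best intensities chosen with hindsight. For i.i.d. innovations, finite variance suffices for convergence in probability, and a finite fourth moment is necessary and sufficient for almost sure convergence. The relative loss of the target need not be bounded. We also correct the earlier formula for nested samples. Finally, we show that with frequently updated rolling windows the one-step optimal intensities gain nothing after the first date, whereas the loss of the new strategy is inversely proportional to the length of the history.

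***Keywords:*** shrinkage estimator; minimum variance portfolio; rolling windows; random matrix theory; multi-period optimality

**JEL classification:** G11, C13, C55, C58

## 1 Introduction

An investor who is concerned only with risk minimizes $w^\top\Sigma w$ subject to $w^\top\mathbf 1=1$, where $\Sigma$ is the covariance matrix of $p$ asset returns (Markowitz, 1952). The solution is the global minimum variance (GMV) portfolio, with weights and variance
$$w_{GMV}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad V_{GMV}=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.\tag{1.1}$$
The relative loss of a portfolio $w$ is $w^\top\Sigma w/V_{GMV}-1$.

When $\Sigma$ is replaced by a sample covariance matrix from $n$ observations, the relative loss is close to $p/(n-p)$, which is large if $p$ is close to $n$. One remedy is to shrink the estimated weights towards a target portfolio $b$ (Frahm and Memmel, 2010; Bodnar, Parolya and Schmid, 2018). Bodnar, Parolya and Thorsén (2024) combine this with a ridge penalty, which permits $p>n$. These are single-period methods.

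Bodnar, Parolya and Thorsén (2023), henceforth BPT, introduced a dynamic version. Given estimates $\hat w_1,\dots,\hat w_T$ from successive samples, the investor holds
$$\hat w_{SH;i}=\psi_i\hat w_i+(1-\psi_i)\hat w_{SH;i-1},\qquad \hat w_{SH;0}=b,\tag{1.2}$$
where $\psi_i$ minimizes the out-of-sample variance at date $i$. Their Theorems 2.1 and 2.5 give deterministic equivalents of these intensities for disjoint and for nested samples. (We refer throughout to the arXiv version of November 2021.) They assume that $T$ is fixed, that every sample is larger than $p$, that the relative loss of $b$ is bounded, and that the innovations are i.i.d. with $4+\varepsilon$ moments. Singular sample covariance matrices are left open there. Overlapping rolling windows are not covered, and the theorems do not say whether optimizing one step at a time is a good policy.

The present paper extends this theory as follows.

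1. We find and consistently estimate all covariances $\hat w_i^\top\Sigma\hat w_j$, uniformly over any number of arbitrarily overlapping windows (Theorem 2.1). Daily rebalancing and ridge-regularized windows with $n<p$ are included.
2. We obtain the one-step optimal intensities for arbitrary overlaps (Theorem 2.3). This contains Theorem 2.1 of BPT and corrects their Theorem 2.5.
3. We solve the multi-period problem, in which all intensities are optimized jointly (Theorem 2.5).
4. We determine the exact moment conditions in the model of BPT (Theorem 2.7).
5. We show that with overlapping windows the one-step rule can be worse than the multi-period rule by an arbitrarily large factor (Theorems 3.1 and 3.2).

Estimating the GMV portfolio is a regression problem (Kempf and Memmel, 2006). For a single pair of samples, our covariance formula is the portfolio form of known results on bagged least squares and ridge regression (LeJeune, Javadi and Baraniuk, 2020; Patil, Du and Kuchibhotla, 2023; Koriyama et al., 2024). Our estimator uses degrees-of-freedom corrections of the kind introduced by Bellec et al. (2025). These works concern fixed or randomly drawn subsamples, under Gaussian designs or more than four moments. A two-resolvent equivalent for one overlapping pair, with a rate, is also given in Proposition B.10 of arXiv:2612.41595. We therefore do not claim the pairwise formula as new. The contribution of Theorem 2.1 is that it holds simultaneously for all windows, in relative terms, under finite variance. This uniformity is what the multi-period problem requires.

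Section 2 contains the main results. Section 3 compares the trading strategies analytically, and Section 4 concludes. All proofs are in the appendix.

## 2 Dynamic estimation of the GMV portfolio

The asset returns are
$$y_t=\mu+\Sigma^{1/2}x_t,\qquad t=1,\dots,N,\tag{2.1}$$
where $\Sigma$ is positive definite and the $x_t$ are independent vectors with mean zero and identity covariance matrix. They need not be identically distributed, and their coordinates may be dependent. All quantities may depend on $p$, and $p\to\infty$. We assume

* **(A1)** $\omega(s):=\sup_{p,\,t,\,\|v\|=1}E\big((v^\top x_t)^2-s\big)_+\to0$ as $s\to\infty$;
* **(A2)** $\max_t\sup_{\|B\|\le1}E|x_t^\top Bx_t-\operatorname{tr}B|=o(p)$.

For almost sure statements we strengthen (A1) to

* **(A1⁺)** $\int_0^\infty\omega(s)\,ds<\infty$.

For random quantities, the arrow $\longrightarrow$ means convergence in probability, and also almost sure convergence when (A1⁺) holds.

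At date $i=1,\dots,T$ the investor uses a window $I_i\subset\{1,\dots,N\}$, which is a deterministic interval of integers. Put $n_i=|I_i|$ and $m_{ij}=|I_i\cap I_j|$. Let $S_i$ be the centred sample covariance matrix of the window, and let $Z_i=(n_i-1)S_i$. For a deterministic penalty matrix $\Omega\succeq0$ and a deterministic target $b$ with $b^\top\mathbf 1=1$, define
$$\hat w_0=b,\qquad \hat w_i=\frac{(Z_i+\Omega)^{-1}\mathbf 1}{\mathbf 1^\top(Z_i+\Omega)^{-1}\mathbf 1}.\tag{2.2}$$
The case $\Omega=0$ is the sample GMV portfolio used by BPT. Let $P(a)=a\Sigma^{1/2}(a\Sigma+\Omega)^{-1}\Sigma^{1/2}$. The last assumption is that, for some constants $\delta,M>0$,

* **(A3)** $N\le Mp$, and for each $i$ the equation $a_i+\operatorname{tr}P(a_i)=n_i$ has a solution with $\delta p\le a_i\le n_i-\delta p$.

The solution is unique by monotonicity. For $\Omega=0$ it is $a_i=n_i-p$, so the second condition only asks that $p/n_i$ stay bounded away from one. The proofs show that the matrices in (2.2) are all invertible with probability tending to one, and eventually almost surely under (A1⁺).

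### 2.1 Out-of-sample covariances with arbitrarily overlapping samples

Every portfolio produced by (1.2) has the form $\sum_j\alpha_j\hat w_j$. Its out-of-sample variance is $\alpha^\top\Gamma\alpha$, where
$$\Gamma_{ij}=\hat w_i^\top\Sigma\hat w_j,\qquad 0\le i,j\le T.$$
To describe the deterministic equivalent of $\Gamma$, put $P_i=P(a_i)$ and
$$\bar w_0=b,\qquad\bar w_i=\frac{(a_i\Sigma+\Omega)^{-1}\mathbf 1}{\mathbf 1^\top(a_i\Sigma+\Omega)^{-1}\mathbf 1},\qquad\sigma_i^2=\bar w_i^\top\Sigma\bar w_i .$$
With $\gamma_{ij}=0$ when $i=0$ or $j=0$, define
$$\bar\Gamma_{ij}=\frac{\bar w_i^\top\Sigma\bar w_j}{1-\gamma_{ij}},\qquad\gamma_{ij}=\frac{m_{ij}\operatorname{tr}(P_iP_j)}{n_in_j}.\tag{2.3}$$
Let $\hat d_i=\operatorname{tr}\big(Z_i(Z_i+\Omega)^{-1}\big)$. The bona fide estimator is the symmetric matrix $\hat\Gamma$ with $\hat\Gamma_{00}=b^\top S_1b$ and, for $1\le j\le i$,
$$\hat\Gamma_{i0}=\frac{b^\top Z_i\hat w_i}{n_i-\hat d_i},\qquad\hat\Gamma_{ij}=\frac{\hat w_j^\top Z_i\hat w_i}{(n_i-\hat d_i)\big(1-m_{ij}\hat d_j/(n_in_j)\big)}.\tag{2.4}$$
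The entries with indices up to $i$ are available at date $i$.

**Theorem 2.1.** *Assume (A1)–(A3), and let $T=T(p)$ be arbitrary. Then*
$$\max_{0\le i,j\le T}\frac{|\Gamma_{ij}-\bar\Gamma_{ij}|+|\hat\Gamma_{ij}-\bar\Gamma_{ij}|}{\sigma_i\sigma_j}\longrightarrow0.$$

For $\Omega=0$, each $P_i$ is the identity, $\bar w_i=w_{GMV}$ for $i\ge1$, and $b^\top\Sigma w_{GMV}=V_{GMV}$. Writing $r_0$ for the relative loss of $b$, we get
$$\frac{\bar\Gamma}{V_{GMV}}=\mathbf 1\mathbf 1^\top+\begin{pmatrix}r_0&0\\0&k\end{pmatrix},\qquad k_{ij}=\frac{p\,m_{ij}}{n_in_j-p\,m_{ij}},\qquad\rho_i:=k_{ii}=\frac p{n_i-p}.\tag{2.5}$$
The only unknown on the right is $r_0$. The entries $\hat\Gamma_{00}$ and $\hat\Gamma_{11}$ show that the estimator of BPT, truncated at zero, is ratio-consistent even when $r_0$ is unbounded:
$$\hat r_0=\Big(\big(1-\tfrac p{n_1}\big)\,\mathbf 1^\top S_1^{-1}\mathbf 1\;b^\top S_1b-1\Big)_+,\qquad\frac{1+\hat r_0}{1+r_0}\longrightarrow1.\tag{2.6}$$

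**Remark 2.2.** Let $\Omega$ be $\lambda p$ times the identity. Then $a_i\ge n_i/(1+\operatorname{tr}\Sigma/(\lambda p))$. Suppose that $\operatorname{tr}\Sigma=O(\lambda p)$ and that a fixed proportion of the eigenvalues of $\Sigma$ exceed a fixed multiple of $\lambda$. Then (A3) holds whenever $N=O(p)$ and the ratios $p/n_i$ are bounded, however large the bound. Factor models with eigenvalues of order $p$ are included.

Allowing unbounded $r_0$ matters in the same models. If $\Sigma$ is the identity plus $\beta\beta^\top$, with bounded loadings whose mean and dispersion stay away from zero, then the equally weighted target has $r_0$ of order $p$.

### 2.2 Dynamic GMV portfolio with one-step optimal intensities

Let $e_0,\dots,e_T$ be the unit vectors of $\mathbb R^{T+1}$. For a symmetric matrix $G$, start from $\alpha^0=e_0$ and set
$$\psi_i(G)=\frac{(\alpha^{i-1})^\top G(\alpha^{i-1}-e_i)}{(\alpha^{i-1}-e_i)^\top G(\alpha^{i-1}-e_i)},\qquad\alpha^i=\psi_i(G)e_i+(1-\psi_i(G))\alpha^{i-1}.\tag{2.7}$$
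The oracle intensities of BPT are $\psi_i(\Gamma)$. We write $\bar\psi_i$ and $\bar\alpha^i$ for the values obtained from $G=\bar\Gamma$.

**Theorem 2.3.** *Assume (A1)–(A3). Let $T$ be fixed, and let each window contain at least $\delta'p$ observations outside the earlier windows, for some $\delta'>0$. Then, for $i=1,\dots,T$,*
$$\psi_i(\Gamma)-\bar\psi_i\longrightarrow0,\qquad\psi_i(\hat\Gamma)-\bar\psi_i\longrightarrow0.$$
*For either choice of intensities, the out-of-sample variance of $\hat w_{SH;i}$ divided by $(\bar\alpha^i)^\top\bar\Gamma\bar\alpha^i$ converges to one in the same sense. If $\Omega=0$, the intensities and the asymptotic relative losses $r_i$ satisfy*
$$\bar\psi_i=\frac{r_{i-1}-\kappa_i}{r_{i-1}+\rho_i-2\kappa_i},\qquad r_i=r_{i-1}-\bar\psi_i(r_{i-1}-\kappa_i),\qquad\kappa_i=\sum_{j=1}^{i-1}\bar\alpha^{i-1}_jk_{ji}.\tag{2.8}$$

For disjoint windows $\kappa_i=0$, and (2.8) is the recursion in Theorem 2.1 of BPT.

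**Remark 2.4.** For nested windows, $k_{ji}=\rho_i$ for all $j\le i$. In the notation of Theorem 2.5 of BPT, where $C_i$ is the limit of $p/n_i$, this means
$$D_{j,i}=(1-C_i)^{-1}.$$
The expression for $D_{j,i}$ stated there is smaller than one. The difference comes from the second lemma of their appendix, where the deterministic equivalent of the $m$ added observations lacks the factor $m/(n+m-1)$. For $r_0=1$, $C_1=1/2$ and $C_2=1/4$, the second intensity converges to $2/3$, while their formula gives about $0.58$.

### 2.3 Dynamic GMV portfolio with multi-period optimal intensities

Let $\mathcal S_i$ be the convex hull of $e_0,\dots,e_i$. As $\psi_1,\dots,\psi_i$ range over $[0,1]$, the coefficient vector of $\hat w_{SH;i}$ ranges over $\mathcal S_i$. Hence
$$V_i^*=\min_{\alpha\in\mathcal S_i}\alpha^\top\Gamma\alpha$$
is the smallest variance that (1.2) can reach at date $i$ with intensities in $[0,1]$, even if they are chosen for that date with knowledge of $\Sigma$ and of all the data. We propose to hold
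$$\hat w_{MP;i}=\sum_{j=0}^i\hat\alpha^i_j\hat w_j,\qquad\hat\alpha^i\in\operatorname*{arg\,min}_{\alpha\in\mathcal S_i}\alpha^\top\hat\Gamma\alpha.\tag{2.9}$$
This portfolio is computed from the current window and stored results of the earlier dates.

**Theorem 2.5.** *Assume (A1)–(A3), and let $T=T(p)$ be arbitrary. Then*
$$\sup_{\alpha\in\mathcal S_T}\left|\frac{\alpha^\top G\alpha}{\alpha^\top\bar\Gamma\alpha}-1\right|\longrightarrow0\quad\text{for }G\in\{\Gamma,\hat\Gamma\},\qquad\text{and}\qquad\max_{1\le i\le T}\frac{\hat w_{MP;i}^\top\Sigma\hat w_{MP;i}}{V_i^*}\longrightarrow1.$$
*If $\Omega=0$, the difference between the relative loss of $\hat w_{MP;i}$ and*
$$r_i^*=\frac{r_0}{1+r_0\Lambda_i},\qquad\frac1{\Lambda_i}=\min\Big\{\sum_{j,l=1}^i\beta_j\beta_lk_{jl}:\ \beta_j\ge0,\ \sum_{j=1}^i\beta_j=1\Big\},\tag{2.10}$$
*converges to zero in the same sense, uniformly in $i\le T$.*

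**Remark 2.6.** For $\Omega=0$ and a given terminal date $T$, the optimum can be reached by the recursion (1.2) itself, with intensities fixed at the first date. Take the minimizer $\beta$ in (2.10), and put
$$\alpha_0=\frac1{1+\hat r_0\Lambda_T},\qquad\alpha_j=(1-\alpha_0)\beta_j,\qquad\psi_j=\frac{\alpha_j}{\alpha_0+\dots+\alpha_j}.$$

In general $\hat\Gamma$ need not be positive semidefinite. As in Datta and Zou (2017), it can be replaced by a nearest positive semidefinite matrix, here in the norm $\max_{j,l}|G_{jl}|/(\hat\Gamma_{jj}\hat\Gamma_{ll})^{1/2}$. This at most doubles its distance from $\Gamma$ and makes (2.9) a convex program.

### 2.4 Moment conditions

**Theorem 2.7.** *Let $x_t=(x_{1t},\dots,x_{pt})^\top$, where $(x_{lt})_{l,t\ge1}$ is an array of independent copies of a variable $x$ with mean zero and variance one.*

1. *Conditions (A1) and (A2) hold.*
2. *If $Ex^4<\infty$, then (A1⁺) holds.*
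3. *If $Ex^4=\infty$, take $\Omega=0$, $T=1$ and $n_1=2p$. There are $\Sigma$ and $b$ with $r_0=1$ such that, almost surely, zero is a limit point of $\psi_1(\Gamma)$, although $\bar\psi_1=1/2$.*

Thus the almost sure conclusion of Theorem 2.1 of BPT holds for all $\Sigma$ and $b$ if and only if the fourth moment is finite. Convergence in probability needs only the existence of $\Sigma$.

## 3 Performance of the trading strategies

In this section $\Omega=0$ and (A1)–(A3) hold. For dates $t_1<\dots<t_T=N$, the *expanding* windows are $I_i=\{1,\dots,t_i\}$, and the *rolling* windows are $I_i=\{t_i-n+1,\dots,t_i\}$. We first evaluate the optimal loss (2.10).

**Theorem 3.1.**

1. *For disjoint windows, $\Lambda_T=\sum_i(n_i-p)/p$ and $r_T=r_T^*$.*
2. *For expanding windows, $\Lambda_T=(N-p)/p$. The optimum is attained by shrinking $\hat w_T$ directly towards $b$.*
3. *For rolling windows updated daily, $t_i=n+i-1$, put $c=p/n$. Then*
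$$\chi(c)\frac{N-n}p-o(1)\le\Lambda_T\le\chi(c)\frac{N+n}p+o(1),\qquad\chi(c)=\frac{c^2}{2\,(-\log(1-c)-c)}.$$

Disjoint windows of length $n$ give $\Lambda_T=(1-c)N/p$. Since $1/\chi(c)=\sum_{l\ge0}2c^l/(l+2)$, we have $\chi(c)>1-c$. As $c\to1$, the long-run cost of using short windows grows like $1/(1-c)$ for disjoint samples, but only like $2\log(1/(1-c))$ for rolling ones. The next theorem shows that the one-step rule does not realize this gain.

**Theorem 3.2.** *For rolling or expanding windows, let $h=\max_{i\ge2}(t_i-t_{i-1})/p$. For every $r_0\ge0$ and every $T\ge2$, the recursion (2.8) has $\bar\psi_i\in[0,1]$ and*
$$\min(r_1,\rho_T)-K\sqrt h\le r_T\le\min(r_1,\rho_T),\tag{3.1}$$
*where $K$ depends only on $\delta$ and $M$. Suppose that $h\to0$ and that (1.2) is run with the intensities (2.8) started from $\hat r_0$. Then*
$$\frac{\hat w_{SH;T}^\top\Sigma\hat w_{SH;T}}{V_{GMV}}-1-\min(r_1,\rho_T)\longrightarrow0.$$

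For rolling windows $\min(r_1,\rho_T)=r_1$, so an investor who rebalances frequently ends with the loss of the first date. The reason is that the holding portfolio is already optimally mixed with the previous estimate, and the next estimate is nearly the same. Each step gains $O(h^2)$, and with equal spacing there are only $O(1/h)$ steps. In contrast, $r_T^*\le1/\Lambda_T=O(p/N)$ for daily rolling windows with $c$ fixed.

Table 1 evaluates the formulas for $p/n=0.8$, $N/n=10$ and $r_0=4$, with a first window of length $n$.

| Windows | One-step intensities | Multi-period strategy |
|---|---|---|
| Disjoint, of length $n$ | 0.364 | 0.364 |
| Rolling, daily | 2 | between 0.175 and 0.213 |
| Expanding, daily | 0.087 | 0.085 |

*Table 1: Asymptotic relative loss at the last date.*

## 4 Summary

One matrix, which can be estimated from the data, determines the out-of-sample variance of all dynamic shrinkage portfolios, for any overlap pattern and any rebalancing frequency. It yields the one-step optimal intensities and a strategy that matches the best intensities in hindsight. For unpenalized estimates the two are equivalent on disjoint samples. On overlapping samples they differ, and on frequently updated rolling windows the one-step rule stops improving after the first date.

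The results are asymptotic. They assume a constant covariance matrix and a history of length $O(p)$. Windows shorter than $p$ are treated through a ridge penalty, and the Moore–Penrose estimator is not covered.

## 5 Appendix: Proofs

We prove four lemmas and then the theorems. The letter $K$ denotes a constant that does not depend on $p$ and may change from line to line. A scalar added to a matrix stands for a multiple of the identity. An event holds *with high probability* (w.h.p.) if the probabilities of its complement tend to zero and, under (A1⁺), are summable in $p$. We write $X\approx Y$ if $|X-Y|\le\varepsilon$ w.h.p. for every $\varepsilon>0$. By the Borel–Cantelli lemma this implies $X-Y\longrightarrow0$.

To account for the sample mean, put $z_t=(1,x_t^\top)^\top$. Then $Ez_tz_t^\top$ is the identity, and (A2) holds for $z_t$. By the Cauchy–Schwarz inequality, passing from $x_t$ to $z_t$ replaces $\omega(s)$ by at most $\omega(s-1)$. So (A1) and (A1⁺) carry over, and we keep the letter $\omega$. By convexity,
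$$E(z_t^\top Bz_t-s)_+\le\omega(s)\qquad\text{if }B\succeq0,\ \operatorname{tr}B\le1.\tag{5.1}$$

Let $A\succeq0$ be a deterministic matrix of order $p+1$. For $I\subset\{1,\dots,N\}$ put $n_I=|I|$ and $W_I=\sum_{t\in I}z_tz_t^\top$. Call $(I,a_I)$ *admissible* if
$$a_I\ge\delta p/2\quad\text{and}\quad|a_I+\operatorname{tr}P_I-n_I|\le1,\qquad\text{where }P_I=a_I(a_I+A)^{-1}.$$

The first lemma uses the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), with extra shifts in the manner of Chafaï and Tikhomirov (2018). For $A=0$, see also Yaskov (2016).

**Lemma 5.1.** *If $(I,a)$ is admissible and $p$ is large, then $W_I+A\succeq p/K$ with probability at least $1-e^{-p/K}$.*

*Proof.* Put $\varphi=\operatorname{tr}(A+a/2)^{-1}\le K$. Since $(a/2)\varphi\le\operatorname{tr}P_I$,
$$\frac{n_I}{1+\varphi}-\frac a2\ge\frac{a/2-1}{1+\varphi}\ge\frac pK.\tag{5.2}$$
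Start with $B=A$ and $\ell=-a/2$. We add the terms $z_tz_t^\top$, $t\in I$, to $B$ one at a time. We move $\ell$ so that $\ell<\lambda_{\min}(B)$ and the potential $\operatorname{tr}(B-\ell)^{-1}$ never increases.

Fix a small $\varepsilon>0$. Before each addition, check whether the eigenvalues within distance $\varepsilon^2p$ of $\ell$ contribute more than $\varepsilon$ to the potential. As long as they do, lower $\ell$ by $\varepsilon^2p$. Each such move reduces the potential by at least $\varepsilon/2$. Hence all these moves together lower $\ell$ by at most $2\varphi\varepsilon p$.

After the check, $R=(B-\ell)^{-1}$ is the sum of a positive semidefinite part of trace at most $\varepsilon$ and a part of norm at most $1/(\varepsilon^2p)$, acting on orthogonal subspaces. Thus $\|R\|\le\varepsilon$ for large $p$. By (A2), the next vector $z$ satisfies $E|z^\top Rz-\operatorname{tr}R|\le2\varepsilon+o(1)$, conditionally on the past. Add $zz^\top$ and raise $\ell$ by
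$$\Delta=(1-\sqrt\varepsilon)^2\,\frac{\min\{z^\top R^2z/\operatorname{tr}R^2,\ \varepsilon^{-1/2}\}}{1+z^\top Rz}.$$
The matrix $R_\Delta=(B-\ell-\Delta)^{-1}$ satisfies $R\preceq R_\Delta\preceq R/(1-\sqrt\varepsilon)$ and commutes with $R$. By the Sherman–Morrison formula, the potential changes by
$$\Delta\operatorname{tr}(RR_\Delta)-\frac{z^\top R_\Delta^2z}{1+z^\top R_\Delta z}\le\frac{\Delta\operatorname{tr}R^2}{1-\sqrt\varepsilon}-(1-\sqrt\varepsilon)\frac{z^\top R^2z}{1+z^\top Rz}\le0.$$
By (5.1) and $\operatorname{tr}R\le\varphi$, the conditional mean of $\Delta$ is at least
$$(1-\sqrt\varepsilon)^2\Big(\frac{1-\omega(\varepsilon^{-1/2})}{1+\varphi}-2\sqrt\varepsilon-o(1)\Big).$$
Also $0\le\Delta\le\varepsilon^{-1/2}$. Take $\varepsilon$ small enough. Azuma's inequality then shows that the final value of $\ell$ exceeds half the left side of (5.2), except with probability $e^{-p/K}$. ∎

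Let $E_t$ denote conditional expectation given $z_1,\dots,z_t$.

**Lemma 5.2.** *Let $D_1,\dots,D_N$ be martingale differences with $|D_t|\le z_t^\top B_tz_t+\operatorname{tr}B_t$. Suppose that $B_t\succeq0$ is a function of $z_1,\dots,z_{t-1}$ and that $\max_t\operatorname{tr}B_t\le K$ w.h.p. Then $p^{-1}\sum_tD_t\approx0$.*

*Proof.* After multiplying $D_t$ by the indicator of $\{\operatorname{tr}B_t\le K\}$ and rescaling, we may assume $\operatorname{tr}B_t\le1$. Let $D_t'$ be $D_t$ clipped to $[-s,s]$. By (5.1), $E_{t-1}|D_t-D_t'|\le\omega(s-1)$. Therefore $E|\sum_tD_t|\le s\sqrt N+2N\omega(s-1)$, which gives convergence in probability.

Under (A1⁺), (5.1) gives $E_{t-1}D_t^2\le K$. Take $s=\varepsilon p/8$. The probability that $D_t\ne D_t'$ for some $t$ is at most $2N\omega(s/2-1)/s$. This is summable in $p$, because $\omega$ is non-increasing and integrable. Moreover, $\sum_t|E_{t-1}D_t'|=o(p)$.

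By Freedman (1975), a martingale with increments bounded by $L$ and predictable variation at most $v$ exceeds $x$ in absolute value with probability at most $2(ev/(xL))^{x/L}$. Apply this to $\sum_t(D_t'-E_{t-1}D_t')$ with $L=\varepsilon p/4$, $x=\varepsilon p/2$ and $v=Kp$. The bound is $O(p^{-2})$. ∎

In particular, for deterministic unit vectors $\xi,\zeta$ and deterministic $I$,
$$p^{-1}\zeta^\top W_I\xi\approx p^{-1}n_I\,\zeta^\top\xi.\tag{5.3}$$

The next lemma is proved by the leave-one-out method, as in Rubio and Mestre (2011), arranged so that no moments beyond the second are used.

**Lemma 5.3.** *Let $(I,a_I)$ and $(J,a_J)$ be admissible, and let $\xi,\zeta$ be deterministic unit vectors. Put $m=|I\cap J|$, $\gamma=m\operatorname{tr}(P_IP_J)/(n_In_J)$, $G_I=(W_I+A)^{-1}$, $G_J=(W_J+A)^{-1}$ and*
$$h_I=G_I(a_I+A)\xi=\xi+f_I,\qquad h_J=G_J(a_J+A)\zeta=\zeta+f_J.$$
*Let $C$ be either the identity or $A/p$. Then*

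* *(a) $p^{-1}\operatorname{tr}(W_IG_I)\approx p^{-1}(n_I-a_I)$;*
* *(b) $p^{-1}\zeta^\top(a_I+A)f_I\approx0$;*
* *(c) $f_J^\top Cf_I\approx\dfrac{m\operatorname{tr}(P_ICP_J)}{n_In_J(1-\gamma)}\,\zeta^\top\xi$.*

*Consequently,*
$$\zeta^\top h_I\approx\zeta^\top\xi,\qquad\frac{\zeta^\top W_Ih_I}{a_I}\approx\zeta^\top\xi,\tag{5.4}$$
$$h_J^\top h_I\approx\frac{\zeta^\top\xi}{1-\gamma},\qquad\frac{h_J^\top W_Ih_I}{a_I}\approx\Big(1-\frac{m\operatorname{tr}P_J}{n_In_J}\Big)\frac{\zeta^\top\xi}{1-\gamma}.\tag{5.5}$$

*Proof.* Note that $\gamma\le\operatorname{tr}P_I/n_I\le1-1/K$. We omit the index $I$ when only one set is involved. In Steps 1–4 we assume $A\succeq\eta p$ for a fixed $\eta>0$, and constants may depend on $\eta$. The $o(\cdot)$ terms are uniform in $t$, $\xi$ and $\zeta$.

*Step 1: basic bounds.* We have $C\preceq KA/p$, so
$$\|G\|\le K/p,\qquad GCG\preceq(K/p)G,\qquad\|C^{1/2}G\|\le K/p.\tag{5.6}$$
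Put $U=1+p^{-1}\sum_{t\le N}\big((\xi^\top z_t)^2+(\zeta^\top z_t)^2\big)$. These variables are uniformly integrable by (A1), and $U\le2+2M$ w.h.p. by (5.3). Since $f=G(a-W)\xi$ and $WGW\preceq W$,
$$f^\top(W+A)f\le2a^2\|G\|+2\xi^\top W\xi\le KpU.\tag{5.7}$$
Hence $\|h\|^2+f^\top Cf\le KU$.

A superscript $t$ means that $z_t$ has been replaced by zero. For $t\in I$ put $Q_{I,t}=z_t^\top G_I^tz_t$. Then
$$G_Iz_t=\frac{G_I^tz_t}{1+Q_{I,t}},\qquad\Delta_I:=f_I-f_I^t=-\frac{G_I^tz_t\,(z_t^\top h_I^t)}{1+Q_{I,t}},\qquad\Delta_I^\top C\Delta_I\le\frac Kp(z_t^\top h_I^t)^2.\tag{5.8}$$
For $t\notin I$ we have $\Delta_I=0$. In particular $E\Delta_I^\top C\Delta_I\le K/p$.

Call a random vector $v$ *$t$-regular* if it is a function of $(z_s)_{s\ne t}$ and $\|v\|^2\le KU^t$. By (5.6) and (5.7), the vectors $\xi$, $\zeta$, $h_I^t$, $G_I^t(a_I+A)\zeta$ and $pG_I^tCf_J^t$ are $t$-regular, as are $h_J^t$ and $pG_J^tCf_I^t$. For a $t$-regular $v$,
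$$E\big((v^\top z_t)^2-ss'\big)_+\le s\,\omega(s')+E\big[\|v\|^2\,1\{\|v\|^2>s\}\big].$$
Thus products $(v^\top z_t)(v'^\top z_t)$ with $t$-regular $v,v'$ are uniformly integrable. We use this as follows.

(∗) Suppose such a product is multiplied by a bounded factor whose difference from a deterministic number tends to zero in probability. Replacing the factor by that number changes the expectation by $o(1)$.

*Step 2: concentration.* Replacing $z_t$ by zero changes each of
$$\operatorname{tr}G,\qquad p^{-1}\operatorname{tr}(WG)=p^{-1}\big(p+1-\operatorname{tr}(A^{1/2}GA^{1/2})\big),\qquad p\operatorname{tr}(G_JCG_I)$$
by $O(1/p)$. Indeed, each change is the trace of a matrix of rank at most two and norm $O(1/p)$. By the bounded differences inequality, these three variables deviate from their means by more than $\varepsilon$ only with exponentially small probability.

Now let $X$ be $p^{-1}\zeta^\top(a_I+A)f_I$ or $f_J^\top Cf_I$. By (5.8), $p|X-X^t|$ is bounded by a sum of at most three products $|v^\top z_t||v'^\top z_t|$ with $t$-regular $v,v'$. So $p|X-X^t|\le z_t^\top B^tz_t$, where $B^t\succeq0$ does not depend on $z_t$ and $\operatorname{tr}B^t\le KU^t$.

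Lemma 5.2 applies to $D_t=p(E_t-E_{t-1})X=p(E_t-E_{t-1})(X-X^t)$ with $B_t=E_{t-1}B^t$, because $\operatorname{tr}B_t\le K(U+2M)$. Hence $X\approx EX$. It remains to compute the expectations.

*Step 3: one resolvent.* Put $g=E\operatorname{tr}G$ and $\tilde a=n/(1+g)\in[p/K,Kp]$. By (A2) and Step 2, $Q_t-g\to0$ in probability. By (5.8) and (∗),
$$E\,\zeta^\top Wh=\sum_{t\in I}E\frac{(\zeta^\top z_t)(z_t^\top h^t)}{1+Q_t}=\tilde a\,E\,\zeta^\top h+o(p).$$
Let $F=G(a+A)-1$, so that $f=F\xi$. Since $(a+A)f=(a-W)h$, we obtain
$$\big\|(a+A)EF-(a-\tilde a)(1+EF)\big\|=o(p).\tag{5.9}$$

The derivation of (5.9) used only $p/K\le a\le Kp$, so we may apply it with $a=\tilde a$. This gives $\|EG-(\tilde a+A)^{-1}\|=o(1/p)$, and therefore
$$\tilde a+\operatorname{tr}\tilde a(\tilde a+A)^{-1}=\tilde a(1+g)+o(p)=n+o(p).$$
The map $s\mapsto s+\operatorname{tr}s(s+A)^{-1}$ has slope at least one, so $\tilde a=a_I+o(p)$. For $a=a_I$, relation (5.9) now gives $\|(a_I+A)EF_I\|=o(p)$. This proves (b) and shows that $\|C\,EF_I\|=o(1)$. Also $(1+Q_{I,t})^{-1}-a_I/n_I\to0$ in probability. Since $\operatorname{tr}(WG)=\sum_{t\in I}Q_t/(1+Q_t)$, (a) follows.

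*Step 4: two resolvents.* Let $\tau=E\operatorname{tr}(G_JCG_I)=O(1/p)$ and $\theta=ma_Ia_J/(n_In_J)=O(p)$. By (5.8),
$$f_J^\top Cf_I=a_If_J^\top CG_I\xi-\sum_{t\in I}\frac{\big((f_J^t)^\top CG_I^tz_t\big)(z_t^\top\xi)}{1+Q_{I,t}}+\sum_{t\in I\cap J}(z_t^\top h_J^t)(z_t^\top\xi)\,Y_t,$$
where
$$Y_t=\frac{z_t^\top G_J^tCG_I^tz_t}{(1+Q_{I,t})(1+Q_{J,t})}.$$

By (∗), each term of the first sum has mean $(a_I/n_I)E(f_J^t)^\top CG_I^t\xi+o(1/p)$. The superscripts can be removed at a cost of $O(p^{-3/2})$. To see this, note that $E|\Delta_J^\top CG_I\xi|\le Kp^{-3/2}$ by (5.6) and (5.8), and that
$$E|(f_J^t)^\top C(G_I-G_I^t)\xi|\le E\,|(f_J^t)^\top CG_I^tz_t|\,|z_t^\top G_I^t\xi|\le Kp^{-2}.$$
So the first sum cancels the first term in expectation, up to $o(1)$.

By (5.6) and the Cauchy–Schwarz inequality, $|pY_t|\le K$. By (A2) and Step 2, $pY_t-p\tau a_Ia_J/(n_In_J)\to0$ in probability. Hence (∗) and Step 3 give $Ef_J^\top Cf_I=\theta\tau\,\zeta^\top\xi+o(1)$, that is,
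$$\|E\,F_J^\top CF_I-\theta\tau\|=o(1).$$
Insert $G_I=(1+F_I)P_I/a_I$ and $G_J=P_J(1+F_J)^\top/a_J$ into the definition of $\tau$. Using $\|C\,EF_I\|+\|C\,EF_J\|=o(1)$, we get
$$\tau=\frac{\operatorname{tr}(P_JCP_I)}{a_Ia_J}+\gamma\tau+o(1/p).$$
Solving for $\tau$ proves (c).

*Step 5: general $A$.* In this step the constants do not depend on $\eta$. Let primes refer to $A'=A+\eta p$, with $a'$ chosen so that $a'+\operatorname{tr}P'=a+\operatorname{tr}P$. Then $0\le a'-a\le K\eta p$, the pair $(I,a')$ is admissible for $A'$, and $\|P'-P\|\le K\eta$. Since $PA=a(1-P)$, the right sides of (a)–(c) change by $O(\eta)$.

By Lemma 5.1, w.h.p. $W+A\succeq p/K$ for both sets, and $U\le K$. On this event (5.7) holds for $f$ and for $f'$. Moreover,
$$(W+A)(f-f')=(a-a')\xi+\eta pf',$$
so $(f-f')^\top(W+A)(f-f')\le K\eta^2p$. It follows that the left side of (c) changes by $O(\eta)$. So does the left side of (b), which equals $p^{-1}\zeta^\top(a-W)(\xi+f)$. For (a) we use $0\le\operatorname{tr}W(G-G')\le\eta p\operatorname{tr}G'\le K\eta p$. As $\eta$ is arbitrary, (a)–(c) hold for every $A\succeq0$.

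Finally, apply (b) to the bounded vector $p(a_I+A)^{-1}\zeta$. This gives $\zeta^\top f_I\approx0$, and then also $p^{-1}\zeta^\top Af_I\approx0$. Relations (5.4) and (5.5) follow from these facts, from (c), and from the identities $W_Ih_I=a_I\xi-Af_I$ and $P_IA=a_I(1-P_I)$. ∎

From now on,
$$A=\operatorname{diag}(0,\Sigma^{-1/2}\Omega\Sigma^{-1/2}),\qquad u=(0,\mathbf 1^\top\Sigma^{-1/2})^\top,\qquad\sigma=\sigma_1.$$
Then $a(a+A)^{-1}=\operatorname{diag}(1,P(a))$. So $(I_i,a_i)$ is admissible, and the extra coordinate changes $\gamma_{ij}$ only by $O(1/p)$. Put
$$\bar q(a)=\min_{u^\top v=1}v^\top(a+A)v=\frac1{u^\top(a+A)^{-1}u},\qquad\bar v(a)=\bar q(a)(a+A)^{-1}u.$$
The vector $\bar v(a)$ is the minimizer, and $\bar v(a_i)=(0,\bar w_i^\top\Sigma^{1/2})^\top$.

For $a,a'\in[\delta p/2,Mp]$, the symmetric matrix $(a'+A)^{-1}(a+A)$ has spectrum in $[1/K,K]$ and lies within $K|a-a'|/p$ of the identity. Hence
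$$\sigma^2/K\le\bar v(a)^\top\bar v(a')\le K\sigma^2,\tag{5.10}$$
$$\frac{\|\bar v(a)-\bar v(a')\|}\sigma+\|P(a)-P(a')\|+\frac{|\bar q(a)-\bar q(a')|}{p\sigma^2}\le K\frac{|a-a'|}p.\tag{5.11}$$
For the last term we used $\bar q'(a)=\|\bar v(a)\|^2$.

**Lemma 5.4.** *The inequality $\big(\sum_i|\alpha_i|\sigma_i\big)^2\le K\alpha^\top\bar\Gamma\alpha$ holds*

1. *for all $\alpha\in\mathcal S_T$, with $K$ independent of $T$;*
2. *for all $\alpha\in\mathbb R^{T+1}$, under the assumptions of Theorem 2.3.*

*Proof.* Let $H_{ij}=\bar w_i^\top\Sigma\bar w_j$, and let $\circ$ denote the entrywise product. The matrices $H$, $(m_{ij})$ and $(\operatorname{tr}P_iP_j)$ are Gram matrices. Expanding (2.3) in a geometric series and using Schur's product theorem gives $\bar\Gamma\succeq H+H\circ\gamma$, where both terms are positive semidefinite. By the triangle inequality,
$$|\alpha_0|\sigma_0\le(\alpha^\top H\alpha)^{1/2}+\sum_{i\ge1}|\alpha_i|\sigma_i.$$
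It therefore suffices to prove $\alpha^\top(H\circ\gamma)\alpha\ge\sigma^2\big(\sum_{i\ge1}|\alpha_i|\big)^2/K$.

For $i,j\ge1$ write $(H\circ\gamma)_{ij}=X_{ij}m_{ij}$ with $X_{ij}=H_{ij}\operatorname{tr}(P_iP_j)/(n_in_j)$. The matrix $X$ is positive semidefinite. We have $P_j\succeq P_i/K$, and $\operatorname{tr}P_i^2\ge(\operatorname{tr}P_i)^2/p\ge\delta^2p$ by (A3). Together with (5.10), this gives $X_{ij}\ge\sigma^2/(Kp)$.

In case 1 the coefficients are nonnegative, and the claim follows from
$$\sum_{i,j\ge1}\alpha_i\alpha_jm_{ij}=\sum_{t\le N}\Big(\sum_{i:\,t\in I_i}\alpha_i\Big)^2\ge\frac1N\Big(\sum_{i\ge1}\alpha_in_i\Big)^2\ge\frac pK\Big(\sum_{i\ge1}\alpha_i\Big)^2.$$

In case 2 the indicator vector of $I_i$ has squared distance at least $\delta'p$ from the span of the earlier ones. The matrix $(m_{ij}/p)$ thus has bounded entries and determinant at least $\delta'^{\,T}$, so $(m_{ij})\succeq p/K$. Schur's theorem gives $X\circ(m_{ij})\succeq(p/K)\operatorname{diag}(X)\succeq\sigma^2/K$. ∎

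**Proof of Theorem 2.1.** For a window $I$, let $q_I=1/(u^\top G_Iu)$ and $v_I=q_IG_Iu$. These are the minimum and the minimizer of $v^\top(W_I+A)v$ subject to $u^\top v=1$. Minimizing over the first coordinate centres the data, so the last $p$ coordinates of $v_I$ are $\Sigma^{1/2}\hat w_I$. Put $v_b=(0,b^\top\Sigma^{1/2})^\top$. The first-order conditions and the Schur complement formula give
$$\hat w_J^\top Z_I\hat w_I=v_J^\top W_Iv_I=q_I-v_J^\top Av_I,\qquad b^\top Z_I\hat w_I=v_b^\top W_Iv_I,\qquad\hat d_I=\operatorname{tr}(W_IG_I)-1.\tag{5.12}$$

*Step 1: one pair of windows.* Let $\bar q=\bar q(a_I)$, $\bar v=\bar v(a_I)$ and $\xi=\bar v/\|\bar v\|$. Since $u=(a_I+A)\bar v/\bar q$,
$$\frac{\bar q}{q_I}=1+\frac{\|\bar v\|^2}{\bar q}\,\xi^\top(a_I+A)f_I,\qquad v_I=\frac{q_I}{\bar q}\,\|\bar v\|\,h_I.$$
As $\bar q\ge a_I\|\bar v\|^2$, Lemma 5.3(b) yields
$$\frac{q_I}{\bar q}\approx1,\qquad\frac{q_I-\bar q}{p\sigma^2}\approx0.\tag{5.13}$$

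By (5.4), the first coordinate of $v_I/\sigma$ is $\approx0$. Now apply (5.4) with $\zeta=v_b/\sigma_0$, and (5.5) with $\zeta=\bar v(a_J)/\|\bar v(a_J)\|$. Together with (5.12) and Lemma 5.3(a), they show that the normalized errors in the theorem are $\approx0$ for any one sequence of admissible pairs. The entry $\hat\Gamma_{00}$ is covered by (5.3).

*Step 2: all windows.* Fix $\varepsilon<\delta/10$. Cut $\{1,\dots,N\}$ into consecutive blocks of length $\lceil\varepsilon p\rceil$, the last one possibly shorter. For a window $I$, let $I^-$ be the union of the blocks contained in $I$, and $I^+$ the union of the blocks that meet $I$.

The solution of $a+\operatorname{tr}P(a)=n$ is 1-Lipschitz in $n$. So $I^\pm$ are admissible, with $|a_{I^\pm}-a_I|\le3\varepsilon p$. The number of different sets $I^\pm$ is bounded in terms of $\varepsilon$ and $M$, whatever $T$ is. Hence Step 1, Lemma 5.1 and (5.3) apply to all of them at once. The following bounds therefore hold w.h.p. simultaneously for all windows, with $K$ independent of $\varepsilon$.

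Since $q_I$ is monotone in $I$, relations (5.11) and (5.13) give $0\le q_I-q_{I^-}\le q_{I^+}-q_{I^-}\le K\varepsilon p\sigma^2$. Put $\nu_I=v_I-v_{I^-}$, so that $u^\top\nu_I=0$. The optimality of $v_{I^-}$ gives
$$v_I^\top(W_I-W_{I^-})v_I+\nu_I^\top(W_{I^-}+A)\nu_I=q_I-q_{I^-}\le K\varepsilon p\sigma^2.\tag{5.14}$$
We now check that replacing $(I,J)$ by $(I^-,J^-)$ changes each normalized entry by $O(\sqrt\varepsilon)$.

For $\bar\Gamma$ this follows from (5.11). For $\Gamma$ it follows from $\|\nu_I\|\le K\sqrt\varepsilon\,\sigma$, which is a consequence of (5.14) and Lemma 5.1.

For $\hat\Gamma$, note first that $\hat d_{I^-}\le\hat d_I\le\hat d_{I^+}$. So $\hat d_I/p$ changes by $O(\varepsilon)$. For small $\varepsilon$, the denominators in (2.4) are therefore at least $p/K$ and change by $O(\varepsilon p)$. Next, (5.14) and $v_b^\top W_{\{1,\dots,N\}}v_b\le Kp\sigma_0^2$ give
$$|v_b^\top W_Iv_I-v_b^\top W_{I^-}v_{I^-}|\le|v_b^\top(W_I-W_{I^-})v_I|+|v_b^\top W_{I^-}\nu_I|\le K\sqrt\varepsilon\,p\sigma_0\sigma.$$
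By (5.12), it remains to bound
$$v_J^\top Av_I-v_{J^-}^\top Av_{I^-}=\nu_J^\top Av_{I^-}+\nu_I^\top Av_{J^-}+\nu_J^\top A\nu_I.$$
The last term is $O(\varepsilon p\sigma^2)$ by (5.14). For the first, let $\bar v=\bar v(a_{I^-})$. By (5.3) and (5.13),
$$(v_{I^-}-\bar v)^\top A(v_{I^-}-\bar v)\le\bar v^\top(W_{I^-}+A)\bar v-q_{I^-}\le\bar v^\top W_{I^-}\bar v+\bar q(a_{I^-})-q_{I^-}\le Kp\sigma^2.$$
Also $\nu_J^\top A\bar v=-a_{I^-}\nu_J^\top\bar v$, because $(a_{I^-}+A)\bar v$ is a multiple of $u$. The Cauchy–Schwarz inequality and (5.14) now give $|\nu_J^\top Av_{I^-}|\le K\sqrt\varepsilon\,p\sigma^2$. The second term is bounded in the same way.

The maximum in the theorem is thus at most $K\sqrt\varepsilon$ w.h.p., and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 2.3.** Write $|\alpha|^2=\alpha^\top\bar\Gamma\alpha$, and let $G$ be $\Gamma$ or $\hat\Gamma$. By Theorem 2.1 and Lemma 5.4, there are variables $\varepsilon_p\approx0$ with
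$$|\alpha^\top(G-\bar\Gamma)\beta|\le\varepsilon_p|\alpha||\beta|\qquad\text{for all }\alpha,\beta\in\mathbb R^{T+1}.$$
The rest of the argument is deterministic, and $o(\cdot)$ refers to $\varepsilon_p\to0$.

Let $s=\min(\sigma_0,\sigma)$. The point $\bar\alpha^i$ minimizes $|\cdot|$ on the line through $\bar\alpha^{i-1}$ and $e_i$. So $|\bar\alpha^i|\le\min(|e_0|,|e_1|)\le Ks$ for $i\ge1$. Lemma 5.4 gives $|\bar\alpha^i|\ge s/K$ and $|\bar\alpha^{i-1}-e_i|\ge\sigma/K$.

We show by induction that $|\alpha^i-\bar\alpha^i|=o(s)$. For $i=1$ both points lie on the same line, on which $\alpha^1$ minimizes the form $G$. Hence
$$|\alpha^1-\bar\alpha^1|^2=|\alpha^1|^2-|\bar\alpha^1|^2=o(s^2).$$
For $i\ge2$, the numerator in (2.7) is $O(s\sigma)$ with an error $o(s\sigma)$, and the denominator is of order $\sigma^2$ with an error $o(\sigma^2)$. So $\bar\psi_i=O(s/\sigma)$ and $\psi_i(G)-\bar\psi_i=o(s/\sigma)$, which gives the claim for $i$.

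The claim implies the statement on variances. Since $\psi_i(G)$ is the $i$th coordinate of $\alpha^i$, it also implies, by Lemma 5.4, the statement on intensities. Inserting (2.5) into (2.7) gives (2.8). ∎

**Proof of Theorem 2.5.** Let $\varepsilon_p$ be the maximum in Theorem 2.1. By Lemma 5.4, for $\alpha\in\mathcal S_T$ and $G\in\{\Gamma,\hat\Gamma\}$,
$$|\alpha^\top(G-\bar\Gamma)\alpha|\le\varepsilon_p\Big(\sum_i\alpha_i\sigma_i\Big)^2\le K\varepsilon_p\,\alpha^\top\bar\Gamma\alpha.$$
This is the first assertion. When $K\varepsilon_p<1$, it implies for every $i$ that
$$V_i^*\le(\hat\alpha^i)^\top\Gamma\hat\alpha^i\le\Big(\frac{1+K\varepsilon_p}{1-K\varepsilon_p}\Big)^2V_i^*.$$
For $\Omega=0$, write $\alpha=(\alpha_0,(1-\alpha_0)\beta)$. By (2.5),
$$\alpha^\top\bar\Gamma\alpha/V_{GMV}=1+\alpha_0^2r_0+(1-\alpha_0)^2\beta^\top k\beta.$$
The minimum over $\mathcal S_i$ is $1+r_i^*\le1+\rho_1\le K$, which proves the last assertion. ∎

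**Proof of Theorem 2.7.** Split each entry as $x=x'+x''$, where $x'$ is $x\,1\{x^2\le s\}$ minus its mean. Then $E(x'')^2\le\tau(s):=E[x^2\,1\{x^2>s\}]$. The inequality $(y-s)_+\le y^3/s^2$ for $y\ge0$, together with Rosenthal's inequality for the sixth moment, gives
$$\omega(s)\le2\tau(s)+Ks^{-2}\big(1+E[x^6\,1\{x^2\le s\}]\big).$$
The right side tends to zero by dominated convergence. Its integral over $[1,\infty)$ is at most $K(1+Ex^4)$.

For $\|B\|\le1$ and $s\ge1$ we have $E|x_t^\top Bx_t-x_t'^\top Bx_t'|\le2p\sqrt{\tau(s)}$ and $\operatorname{Var}(x_t'^\top Bx_t')\le Ksp$. Hence
$$E|x_t^\top Bx_t-\operatorname{tr}B|\le4p\sqrt{\tau(s)}+K\sqrt{sp}.$$
This proves parts 1 and 2.

Part 3 rests on the same mechanism as the converse of the Hsu–Robbins theorem (Erdős, 1949). Here $e_1,e_p$ denote unit vectors of $\mathbb R^p$. Take the positive definite matrix $\Sigma^{1/2}=\mathbf 1\mathbf 1^\top+1-e_pe_p^\top$ and $b=\Sigma^{-1/2}(e_1+e_p)$. Since $\Sigma^{1/2}e_p=\mathbf 1$, we have $b^\top\mathbf 1=1$, $V_{GMV}=1$ and $r_0=1$.

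Let $\tilde x_t$ consist of the first $p-1$ coordinates of $x_t$, centred at their sample mean. Put $\tilde Z=\sum_t\tilde x_t\tilde x_t^\top$ and $c_t=\tilde Z^{-1}\tilde x_t$. Then
$$\Sigma^{1/2}\hat w_1=(-\hat\beta^\top,1)^\top,\qquad\hat\beta=\sum_tx_{pt}c_t.$$
By (2.7), $|\psi_1(\Gamma)|\le1/(\|\hat\beta\|-1)$ when $\|\hat\beta\|>1$. It suffices to show that $\limsup_p\|\hat\beta\|=\infty$ almost surely.

We have $\sum_tc_tc_t^\top=\tilde Z^{-1}$. By Lemma 5.1 with $A=0$ and the strong law of large numbers, almost surely for all large $p$,
$$\max_t\|c_t\|^2\le\|\tilde Z^{-1}\|\le\frac Kp,\qquad\sum_t\|c_t\|^2\ge\frac{(p-1)^2}{\operatorname{tr}\tilde Z}\ge\frac13.$$
Then at least $p/(6K)$ indices satisfy $\|c_t\|^2\ge1/(12p)$.

Let $\mathcal F_p$ be generated by the first $p$ rows of the array. Fix $s>0$, let $x^\circ$ be an independent copy of $x$, and put $\pi_p=\Pr((x-x^\circ)^2>48s^2p)$. Lévy's inequality states that $\Pr(\max_t\|X_t\|>s)\le2\Pr(\|\sum_tX_t\|>s)$ for independent symmetric vectors $X_t$. After symmetrization it gives, almost surely for all large $p$,
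$$\Pr(\|\hat\beta\|>s\mid\mathcal F_{p-1})\ge\tfrac14\big(1-(1-\pi_p)^{p/(6K)}\big).$$
Since $Ex^4=\infty$, we have $\sum_pp\pi_p=\infty$, so these conditional probabilities have an infinite sum. By the conditional Borel–Cantelli lemma, $\|\hat\beta\|>s$ infinitely often, almost surely. As $s$ is arbitrary, part 3 follows. ∎

**Proof of Theorem 3.1.** For disjoint windows $k$ is diagonal, so $\Lambda_T=\sum_i1/\rho_i$. The recursion (2.8) becomes $r_i=r_{i-1}/(1+r_{i-1}/\rho_i)$, which gives $r_T=r_T^*$.

For expanding windows, $k_{jl}=\rho_{\max(j,l)}\ge\rho_T$. The minimum in (2.10) is therefore $\rho_T$, attained at $\beta_T=1$.

For daily rolling windows, $T=N-n+1$ and
$$k_{jl}=\phi\Big(\frac{|j-l|}n\Big),\qquad\phi(s)=\frac{c(1-s)_+}{1-c(1-s)_+}.$$
This formula extends $k$ to $\mathbb Z\times\mathbb Z$. The extension is positive semidefinite, being a sum of entrywise powers of a Gram matrix. Its row sums equal
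$$s_n=2n\int_0^1\phi(s)\,ds+O(1)=\frac p{\chi(c)}+O(1).$$
Uniform weights give $1/\Lambda_T\le s_n/T$.

Conversely, let $\nu$ be the indicator of $\{2-n,\dots,T+n-1\}$. Every probability vector $\beta$ on $\{1,\dots,T\}$ satisfies $\beta^\top k\nu=s_n$, and $\nu^\top k\nu\le(N+n)s_n$. By the Cauchy–Schwarz inequality, $\beta^\top k\beta\ge s_n/(N+n)$. ∎

**Proof of Theorem 3.2.** Let $\langle\alpha,\beta\rangle=\alpha^\top\operatorname{diag}(r_0,k)\beta$. Each window contains a new observation, so $(m_{ij})$ is positive definite. Hence so is $k\succeq(\gamma_{ij})_{i,j\ge1}$, and the denominators in (2.8) are positive.

The first-order condition at step $i-1\ge1$ gives $r_{i-1}=\langle\bar\alpha^{i-1},e_{i-1}\rangle$. Therefore
$$g_i:=r_{i-1}-\kappa_i=\sum_{j=1}^{i-1}\bar\alpha_j^{i-1}(k_{j,i-1}-k_{ji}),\qquad i\ge2.$$
For both kinds of windows and $j<i$, formula (2.5) shows that
$$0\le k_{j,i-1}-k_{ji}\le K(t_i-t_{i-1})/p,\qquad k_{ji}\le\rho_i.$$
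Suppose that $\bar\alpha^{i-1}\in\mathcal S_{i-1}$, which is true for $i=2$. Then $0\le g_i\le K(t_i-t_{i-1})/p$ and $\kappa_i\le\rho_i$. So $\bar\psi_i=g_i/(g_i+\rho_i-\kappa_i)$ lies in $[0,1]$, and $\bar\alpha^i\in\mathcal S_i$. By induction these bounds hold for all $i$.

The gain at step $i$ is
$$\ell_i=r_{i-1}-r_i=\bar\psi_ig_i=\frac{g_i^2}{\rho_i-r_{i-1}+2g_i}.$$
Thus $0\le\ell_i\le g_i$ and $\ell_i(\rho_i-r_{i-1})_+\le g_i^2$. Put $R_i=(\min(r_1,\rho_T)-r_i)_+$. Then $R_1=0$ and $R_i\le R_{i-1}+\ell_i$. Since $\rho_T\le\rho_i$, we also have $R_{i-1}\le(\rho_i-r_{i-1})_+$. It follows that $R_i^2\le R_{i-1}^2+3g_i^2$, and so
$$R_T^2\le3\sum_{i=2}^Tg_i^2\le Kh\,\frac Np.$$
This is the lower bound in (3.1). The upper bound holds because both $\psi_i=0$ and $\psi_i=1$ are available at each step.

Finally, run (2.8) from $\hat r_0$, and let $\alpha\in\mathcal S_T$ and $\hat r_i$ be the resulting coefficients and losses. Then $\hat r_T=\alpha_0^2\hat r_0+\sum_{j,l\ge1}\alpha_j\alpha_lk_{jl}\le\rho_1$, so $\alpha_0^2(1+\hat r_0)\le K$. By (2.6), $\alpha_0^2(\hat r_0-r_0)\longrightarrow0$. Theorem 2.5 is uniform on $\mathcal S_T$ and therefore applies to the random vector $\alpha$. It shows that the relative loss of $\hat w_{SH;T}$ minus $\hat r_T$ converges to zero.

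Since $r_1=r_0\rho_1/(r_0+\rho_1)$, relation (2.6) also gives $\hat r_1-r_1\longrightarrow0$. Applying (3.1) with the starting value $\hat r_0$ completes the proof. ∎
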